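\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\col}{\mathit{col}}
\newcommand{\sq}[1]{\langle #1\rangle}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hub}{\mathsf{hub}}
\newcommand{\ask}{\mathsf{ask}}
\newcommand{\yes}{\mathsf{yes}}
\newcommand{\no}{\mathsf{no}}
\newcommand{\fin}{\mathsf{end}}

\title{An Exact Criterion for Formats of Winning Strategies\\ in Pushdown Games with Regular Stack Disciplines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

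\begin{abstract}
Fridman (2010) examined six formats of pushdown games and asked for an exact description of the formats whose games are won by strategies of the same format. We answer this for parity and stair parity conditions and for every format that consists of a machine type (deterministic, realtime or visibly) and a class of regular stack disciplines. This includes five of the six formats; blind counters are not covered. More generally, for games with a given discipline of unbounded height we determine exactly which classes of disciplines suffice for strategies of the same type. The criterion depends only on the spectral radii of the components of the disciplines and on their order. It also shows that, contrary to one clause of Fridman's main theorem, one-counter transducers do not suffice to win one-counter stair parity games.
\end{abstract}

\section{Introduction}

A controller that has to run forever against an unpredictable environment is a strategy in an infinite game, and Church's Problem asks to compute such a strategy from a specification. B\"uchi and Landweber \cite{BL69} showed that finite automata suffice when the specification is regular. The analogous statement for machines with a stack is also true.

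\begin{theorem}[Walukiewicz \cite{Wal01}]
The winner of a parity game on a pushdown graph has a winning strategy that is implemented by a pushdown transducer.
\end{theorem}

\noindent In both results the solution has the same format as the problem. Such correspondences hold for several classes of regular games \cite{RT07,Sel07}. For pushdown games the closest work to ours is that of Fridman \cite{Fri10}, who considers parity and stair parity conditions. His Theorem~9 states that the correspondence holds for deterministic, visibly, realtime and one-counter machines. His Theorem~10 states that it fails for blind and for visibly one-counter machines. He asks where exactly the dividing line runs and announces a sufficient condition; see also his thesis \cite{Fri13}. Later, Lehtinen and Zimmermann \cite{LZ22} obtained pushdown strategies for the player who has to satisfy a good-for-games pushdown specification. L\"oding and Repke \cite{LR12} showed that it is undecidable whether an individual pushdown game has a finite-state winning strategy.

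We determine the dividing line for all formats given by a machine type and a class of \emph{stack disciplines}. A discipline is a finite rooted graph whose paths are the permitted stack contents. Examples are a stack with $m$ symbols, a counter, a counter with a threshold test, and several counters placed on top of each other. The criterion is necessary and sufficient, and the disciplines of game and strategy may differ. It has three main consequences.

\begin{itemize}
\item For parity games and a single discipline, the correspondence always holds if $\varepsilon$-transitions are allowed. It holds for realtime machines iff the number of stacks grows at most polynomially with the height, and for visibly machines iff there are finitely many stacks.
\item Little has to be added where it fails. The visibly parity games with a discipline $H$ of unbounded height are all won by visibly strategies with discipline $K$ iff the number of stacks of $K$ up to height $n$, divided by that of $H$, tends to infinity. For stair parity games this ratio has to grow exponentially, and any exponential rate is enough.
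\item There is a visibly one-counter stair parity game whose winner has no winning one-counter transducer, even with $\varepsilon$-transitions. So the stair parity half of \cite[Theorem~9(4)]{Fri10} is false. The other assertions of that theorem are instances of our criterion.
\end{itemize}

\noindent For language acceptors, restrictions of the stack alphabet were studied in \cite{GPW93,Mas13}. Our method of storing one stack in another adapts an idea from symbolic dynamics, where codes are obtained from relations between nonnegative matrices \cite{Par77,ACH83,LM95}.

Section~\ref{sec:prelim} contains the definitions and the theorems. Section~\ref{sec:solving} collects known techniques in the form we need. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries and Main Result}\label{sec:prelim}

We write $[k]=\{0,\dots,k-1\}$. A \emph{graph} is finite and directed, and may have loops and parallel edges. Its \emph{components} are the strongly connected ones. A graph $C$ has an adjacency matrix $A_C$, whose spectral radius $\lambda(C)$ we call the \emph{radius} of $C$. It is the largest radius of a component. It is at least $1$ if $C$ is \emph{cyclic}, that is, contains a cycle, and it is $0$ otherwise. By the Perron--Frobenius theorem (see \cite[Chapter~4]{LM95}), a strongly connected graph has positive left and right eigenvectors for its radius. We call them \emph{Perron vectors}.

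\subsubsection*{Pushdown Games, Pushdown Strategies}

A \emph{machine} is a deterministic pushdown machine with a permanent bottom symbol $\bot$. A transition depends on the state and the top symbol, reads a letter or $\varepsilon$, changes the state, and replaces the top symbol by a word. Where an $\varepsilon$-transition applies, no other transition does. We write the top of the stack on the right and do not count $\bot$ in the height. There are three \emph{types} of machines.
\begin{itemize}
\item The \emph{deterministic} type imposes no further restriction.
\item A \emph{realtime} machine has no $\varepsilon$-transitions.
\item A \emph{visibly} machine \cite{AM04} is realtime, and its letters are divided into calls, returns and internal letters. A call pushes one symbol, a return pops one symbol unless the stack is empty, and an internal letter leaves the stack unchanged. Only returns may inspect the top symbol, which may be $\bot$.
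\end{itemize}

A \emph{game} is a machine whose states are divided between Player~0 and Player~1 and carry priorities $\col(q)\in[k]$. A play starts in the initial state with the empty stack. The owner of the current state picks an enabled transition and loses if there is none. A position of a finite or infinite play is a \emph{step} if no later position has smaller height. In a \emph{parity game}, Player~0 wins an infinite play iff the least priority occurring infinitely often is even. In a \emph{stair parity game} \cite{LMS04}, the same condition is applied to the sequence of steps. Both conditions are Borel, so the games are determined \cite{Mar75}.

A \emph{strategy} is a transducer: a machine that reads the letters of the play, together with an output function from pairs of a state and a top symbol to letters. Before each letter it exhausts its $\varepsilon$-transitions. If its player is to move, the output is the letter played. It is \emph{winning} if, against every behavior of the opponent, it reads all letters played, proposes only enabled letters, and wins the play. A visibly strategy must divide the letters in the same way as the game. The transducers of \cite{Fri10} take this form when a transition that emits a letter is regarded as reading it. A strategy is \emph{state-based} if its output depends on the state alone. All strategies that we construct for the positive results are state-based, and the negative results do not assume this.

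\subsubsection*{Stack Disciplines and Main Result}

\begin{definition}
A \emph{(regular stack) discipline} is a graph $H$ with a root from which every vertex is reachable. A \emph{stack of $H$} is a path starting at the root. A machine is \emph{over $H$} if its stack symbols are the edges of $H$ and all its reachable stack contents are stacks of $H$. A game of type $t$ is \emph{solved over} a class $\cK$ of disciplines if its winner has a winning strategy of type $t$ over some member of $\cK$.
\end{definition}

Let $F_m$ be one vertex with $m$ loops. The machines over $F_m$ are those with $m$ stack symbols, and $F_1$ gives the one-counter machines.

Let $N_H(n)$ be the number of stacks of $H$ of height at most $n$. For cyclic $H$, let $d(H)$ be the largest number of components of radius $\lambda(H)$ visited by one path. With $\lambda=\lambda(H)$ and $d=d(H)$, a standard consequence of the Perron--Frobenius theorem is
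\begin{equation}\label{eq:growth}
N_H(n)=\Theta(n^{d-1}\lambda^n)\ \text{ if }\lambda>1,\qquad N_H(n)=\Theta(n^{d})\ \text{ if }\lambda=1 .
\end{equation}
We need a finer invariant.

\begin{definition}
List the radii of the components that a path visits, including those of radius $0$. Keep the entries that are at least as large as all earlier ones, and reverse the list. The resulting non-increasing sequence is the \emph{profile} of the path. Profiles are ordered lexicographically, with a proper prefix being smaller. The profile $\pr(v)$ of a vertex is the largest profile of a path starting at $v$, and $\pr(H)$ is the profile of the root.
\end{definition}

For instance, the radii $0,2,1,3,3,2$ give the profile $(3,3,2,0)$. We write $\sq{\lambda}^d$ for $d$ copies of $\lambda$. If $H$ is cyclic, then $\pr(H)$ consists of $\sq{\lambda(H)}^{d(H)}$ followed by zero or more smaller entries.

\begin{theorem}\label{thm:parity}
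Let $t$ be a type, $H$ a cyclic discipline with $\lambda=\lambda(H)$ and $d=d(H)$, and $\cK$ a class of disciplines. All parity games of type $t$ over $H$ are solved over $\cK$ if and only if the applicable one of the following conditions holds.
\begin{enumerate}
\item If $\lambda>1$ and $t$ is realtime or visibly: for every $\mu\in[1,\lambda)$, some $K\in\cK$ has $\pr(K)\ge\sq{\lambda}^d\sq{\mu}$.
\item If $\lambda=1$ and $t$ is visibly: for every $j\ge1$, some $K\in\cK$ has $\pr(K)\ge\sq{1}^d\sq{0}^j$.
\item If $\lambda=1$ and $t$ is deterministic or realtime: some $K\in\cK$ has $\pr(K)\ge\sq{1}^d$.
\item If $\lambda>1$ and $t$ is deterministic: some $K\in\cK$ has $\lambda(K)>1$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:stair}
Let $t$ be a type, $H$ a cyclic discipline, and $\cK$ a class of disciplines. All stair parity games of type $t$ over $H$ are solved over $\cK$ if and only if the applicable one of the following conditions holds.
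\begin{enumerate}
\item If $t$ is realtime or visibly: some $K\in\cK$ has $\lambda(K)>\lambda(H)$.
\item If $t$ is deterministic: some $K\in\cK$ has $\lambda(K)>1$.
\end{enumerate}
\end{theorem}

\noindent In all cases failure is witnessed by a visibly game. For finite $\cK$, conditions 1 and 2 of Theorem~\ref{thm:parity} say that some $K\in\cK$ has $\pr(K)\ge\sq{\lambda}^{d+1}$. By \eqref{eq:growth} this means $N_H(n)=o(N_K(n))$. For finite $\cK$ all the conditions can therefore be decided by comparing algebraic numbers.

A \emph{format} is a pair $(t,\cH)$ of a type and a class of disciplines. It is \emph{closed} for parity (stair parity) games if every such game of type $t$ over a member of $\cH$ is solved over $\cH$.

\begin{corollary}\label{cor:formats}
A format $(t,\cH)$ is closed for parity (stair parity) games iff every cyclic $H\in\cH$ satisfies the condition of Theorem~\ref{thm:parity} (Theorem~\ref{thm:stair}) with $\cK=\cH$. In particular, the following hold if $\cH$ has a cyclic member.
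\begin{enumerate}
\item The deterministic format is closed for parity games. It is closed for stair parity games iff some member of $\cH$ has radius greater than $1$.
\item The realtime and the visibly format are each closed for stair parity games iff the radii of the members of $\cH$ have no maximum.
\item Let $\cH$ be finite. The realtime format is closed for parity games iff all members have radius at most $1$. The visibly format is not closed for parity games.
\end{enumerate}
\end{corollary}

\begin{proof}
A game over an acyclic $H$ has finitely many reachable configurations. On them the stair parity condition is the parity condition for the priorities $2k|\gamma|+\col(q)$, where $(q,\gamma)$ is the configuration. So the winner has a positional winning strategy under either condition. A copy of the game's machine that also keeps the configuration in its state implements this strategy over $H$. Hence only cyclic members matter. Items 1 and 2 and the positive part of item 3 are now immediate. For the negative parts of item 3, take the member $H$ of largest profile. Conditions 1 and 2 of Theorem~\ref{thm:parity} would require a member of strictly larger profile.
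\end{proof}

The table shows some instances. Each entry says whether the format is closed for parity games and whether it is closed for stair parity games. A threshold counter, as in \cite{BLS06}, is a path followed by one loop. The starred formats are those considered in \cite{Fri10}.

\begin{center}
\begin{tabular}{l|ccc}
$\cH$ & deterministic & realtime & visibly\\ \hline
all $F_m$ & yes, yes$^*$ & yes, yes$^*$ & yes, yes$^*$\\
one $F_m$ with $m\ge2$ & yes, yes & no, no & no, no\\
all disciplines of radius at most $2$ & yes, yes & yes, no & yes, no\\
all disciplines of radius less than $2$ & yes, yes & yes, yes & yes, yes\\
all threshold counters & yes, no & yes, no & yes, no\\
$F_1$ & yes, no$^*$ & yes, no & no, no$^*$
\end{tabular}
\end{center}

\section{Solving Pushdown Games}\label{sec:solving}

Let $\cG$ be a game of type $t$ over $H$. Exchanging the players and adding $1$ to all priorities if necessary, we assume that Player~0 wins.

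\paragraph*{Elementary games.}
Represent a stack $\gamma$ by keeping the last symbol of $\bot\gamma$ in the state and the rest of this word on the stack. The height is still $|\gamma|$. Split each transition that pushes several symbols into single pushes. The new intermediate states get a priority larger than all others, and we enlarge $k$ accordingly. In the resulting \emph{elementary game} $\cE$, each move pushes one symbol, pops one symbol, or is a \emph{skip} that leaves the stack unchanged. The available moves depend only on the state, and only the outcome of a pop depends on the stack. The splitting does not change which of the original positions are steps, so it preserves both winning conditions.

Let $P$ be the set of words $\bot\gamma$ with the last symbol removed, for $\gamma$ a stack of $H$. This set is regular and prefix-closed, and it contains all reachable stacks of $\cE$. It has at most $N_H(n)$ words of length at most $n$.

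\paragraph*{Regular strategies.}
Give a configuration $(q,\gamma)$ the number $2k|\gamma|+\col(q)$. An infinite play satisfies the \emph{height parity condition} if no number occurs infinitely often or the least such number is even. A positional strategy is \emph{regular} if its move at $(q,\gamma)$ depends only on $q$ and on the state that some fixed deterministic finite automaton (DFA) reaches on $\gamma$.

\begin{lemma}\label{lem:regular}
Suppose that Player~0 wins an elementary game in which he has to satisfy the parity condition, or in which he has to satisfy the height parity condition and avoid a regular set of stacks. Then he has a regular winning strategy.
\end{lemma}

\begin{proof}
For the parity condition this is the result of Kupferman and Vardi \cite{KV00,Cac02} that is used in \cite{Fri10}. Gr\"adel and Walukiewicz \cite{GW06} proved positional determinacy for min-parity games with vertex priorities in $\mathbb{N}$, where Player~0 wins if no priority occurs infinitely often. So in the second case Player~0 has a positional winning strategy; forbidden configurations and dead ends are treated as sinks.

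A positional strategy is a labeling of the tree of all stack words by a finite alphabet. There are finitely many configurations of each height. Hence the strategy is winning iff it allows no path from the initial configuration to a forbidden stack, to a dead end of Player~0, or to a cycle whose least number is odd. Such a cycle passes through some $(q,\gamma)$ with $\col(q)$ odd, and uses only configurations $(q',\gamma')$ where $\gamma'$ properly extends $\gamma$, or $\gamma'=\gamma$ and $\col(q')\ge\col(q)$. All this can be expressed in monadic second-order logic on the tree. By Rabin's basis theorem \cite{Rab72}, a satisfiable formula of this logic is satisfied by a regular labeling.
\end{proof}

An \emph{annotation} of $\cE$ adds to the states and stack symbols finite information that is updated deterministically and does not affect the moves. We count $\cE$ as an annotation of itself.

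\begin{lemma}\label{lem:machine}
Let $P'$ be a regular prefix-closed set that contains all reachable stacks of an annotation of $\cE$. Every regular strategy in this annotation is implemented in $\cG$ by a state-based strategy of type $t$ over a discipline $L$, where $N_L(n)$ is the number of words of length at most $n$ in $P'$.
\end{lemma}

\begin{proof}
Let $L$ be the product of the DFA of the strategy with a DFA for $P'$, restricted to the pairs reached by words of $P'$. Its stacks correspond to the words of $P'$. The machine stores the current stack as a path of $L$. Its state holds the end vertex of this path and the state of the annotated game, which together determine the output. After a pop, the new end vertex is the source of the popped edge. Each transition of $\cG$ is imitated by one transition with the same letter (or $\varepsilon$) and the same change of height. Only pops need the top symbol. Thus the type is preserved.
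\end{proof}

\paragraph*{Bounding odd priorities on steps.}
The next lemma follows from Walukiewicz's reduction to a finite game \cite{Wal01}, in the version for stair conditions of \cite{LMS04}. Bounds of this kind appear in \cite{BJW02,FZ12}. A sequence of priorities is \emph{$n$-bad} if, for some odd $p$, it has a factor that contains $n+1$ occurrences of $p$ and no smaller priority.

\begin{lemma}\label{lem:bounded}
If Player~0 wins $\cE$ with the stair parity condition, then there are a number $n$ and a winning strategy under which no finite play has an $n$-bad sequence of priorities on its steps.
\end{lemma}

\begin{proof}
Consider the finite parity game with main positions $(q,X,R)$ of priority $\col(q)$. Here $q$ is a state, $X$ is the top symbol if there is one, and the \emph{claim} $R$ is a set of states. Initially $R=\emptyset$. The owner of $q$ picks a move of $\cE$.
\begin{itemize}
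\item A skip to $q'$ leads to $(q',X,R)$.
\item A pop ends the play. Player~0 wins iff popping $X$ leads to a state in $R$.
\item After a push of $Y$ leading to $q'$, Player~0 picks a set $R'$. Player~1 then moves to $(q',Y,R')$ or to some $(q'',X,R)$ with $q''\in R'$.
\end{itemize}
Auxiliary positions have a priority larger than all others.

Let $\sigma$ be a winning strategy in $\cE$. In the finite game Player~0 maintains a finite $\sigma$-play whose steps correspond to the main positions visited. At a push he claims the set of states in which continuations according to $\sigma$ can remove the pushed symbol. If Player~1 selects such a state, Player~0 appends a continuation that realizes it. In this way every pop meets the claim and Player~0 is never stuck. An infinite play yields a $\sigma$-play whose steps are exactly the main positions. So Player~0 wins the finite game, and he has a positional winning strategy $\tau$ in it \cite{EJ91}.

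Now Player~0 plays in $\cE$ so that the steps of the current play are the main positions of a $\tau$-play. At a push he assumes that Player~1 has chosen $(q',Y,R')$. A pop leads to a state $q''$ in the current claim, because $\tau$ is winning. He then cuts the $\tau$-play back to the matching push and lets Player~1 choose $q''$ there. The steps of an infinite play form an infinite $\tau$-play, so this strategy is winning. Let $n$ be the number of main positions. A $\tau$-play with an $n$-bad sequence would contain a cycle with odd least priority, which Player~1 could repeat forever.
\end{proof}

\section{Proof of Theorems}\label{sec:proofs}

We first prove that the conditions are sufficient and then construct the games that show their necessity.

\subsubsection*{Storing One Discipline in Another}

\begin{lemma}\label{lem:matrix}
Let $L$ and $K$ be disciplines with roots $r_L$ and $r_K$ and with $\pr(L)\le\pr(K)$. There is a nonnegative integer matrix $G$, with rows indexed by the vertices of $K$ and columns by those of $L$, such that $G(r_K,r_L)\ge1$ and $GA_L\le A_KG$ entrywise.
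\end{lemma}

\begin{proof}
The constraints are linear with integer coefficients, and solutions can be scaled up. So it suffices to find a real solution with $G(r_K,r_L)>0$.

For a non-increasing sequence $p$, let $p\oplus\mu$ arise by deleting the entries smaller than $\mu$ and appending $\mu$. Comparing the parts with entries at least $\mu$ shows that $p<p\oplus\mu$, and that $p\le p'$ implies $p\oplus\mu\le p'\oplus\mu$. Hence all vertices of a component $D$ have the profile $\pr(D)=p\oplus\lambda(D)$, where $p$ is the largest profile of a successor outside $D$, or the empty sequence if there is none. In particular, profiles decrease strictly along edges between components, and the last entry of $\pr(v)$ is the radius of the component of $v$.

We prove the following for each component $D$ of $K$, assuming it for the other components reachable from $D$:
\begin{quote}
There is a real $G\ge0$ with $GA_L\le A_KG$ whose nonzero rows are reachable from $D$, and with $G(x,v)>0$ whenever $x\in D$ and $\pr(v)\le\pr(D)$.
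\end{quote}
For the component of $r_K$ this gives the lemma. Let $\mu=\lambda(D)$ and $\pr(D)=p\oplus\mu$ as above. Define two sets of vertices of $L$:
\[
U=\{v\mid \pr(v)\le p\},\qquad Z=\{v\mid p<\pr(v)\le p\oplus\mu\}.
\]
Both $U$ and $U\cup Z$ are closed under successors. Write $p\oplus\mu=\alpha\sq{\mu}$, so that $\alpha$ is a prefix of $p$. The profile of a vertex in $Z$ is either $\alpha\sq{\mu}$, or $\alpha$ followed by a nonempty sequence of entries smaller than $\mu$. This splits $Z$ into sets $Z_1$ and $Z_0$. The components in $Z_1$ have radius $\mu$ and are not entered from any other component in $Z$. The components in $Z_0$ have radius less than $\mu$.

Let the row vector $z_1$ on $Z_1$ consist of left Perron vectors of its components. If $Z_0\neq\emptyset$, then $\mu>0$ and we put
\[
z_0=(z_1A_{10}+\mathbf{1})\sum_{n\ge0}\mu^{-n-1}A_{00}^n ,
\]
where $A_{ij}$ is the block of $A_L$ from $Z_i$ to $Z_j$. Then $z=(z_1,z_0)$ is positive and satisfies $zA_Z\le\mu z$. Let $y$ be a right Perron vector of $D$, and set
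\[
G(x,v)=y(x)z(v)\qquad(x\in D,\ v\in Z).
\]
If $p$ is empty, then $U=\emptyset$ and we set all other entries to $0$. Otherwise choose an edge from some $x_0\in D$ to some $x_1\notin D$ with $\pr(x_1)=p$, and let $G'$ be the matrix for the component of $x_1$. Let $\delta(x)$ be the distance from $x$ to $x_0$ in $D$. Choose $M\ge1$ larger than the number of edges of $L$ and than all $y(x)z(v)$. Set
\[
G(x,v)=M^{|D|-\delta(x)}\qquad(x\in D,\ v\in U).
\]
The other entries in the rows of $D$ are $0$. The rows outside $D$ are those of $M'G'$, for a large number $M'$.

We check $(GA_L)(x,w)\le(A_KG)(x,w)$. For $x\notin D$, either the left side is $0$ or the inequality is inherited from $G'$. Let $x\in D$.
\begin{itemize}
\item If $w\notin U\cup Z$, the left side is $0$.
\item If $w\in Z$, the left side is $y(x)(zA_Z)(w)\le\mu y(x)z(w)=(A_Dy)(x)z(w)$, which is at most the right side.
\item If $w\in U$, the left side is at most $M^{|D|-\delta(x)+1}$. For $x\ne x_0$ this number is $G(x',w)$ for a successor $x'$ of $x$. For $x=x_0$ it is at most $M'G'(x_1,w)$ if $M'$ is large enough, because $G'(x_1,w)>0$.\qedhere
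\end{itemize}
\end{proof}

The passage from a matrix to a code follows the pattern of the finite equivalence theorem \cite{Par77}; see \cite[Chapter~8]{LM95}. We have an inequality in place of an equation, and the graphs need not be strongly connected.

\begin{lemma}\label{lem:encode}
Let $\cS$ be a state-based strategy over $L$.
\begin{enumerate}
\item If $\pr(L)\le\pr(K)$, there is an equivalent state-based strategy of the same type over $K$.
\item If $\lambda(K)>1$, there is an equivalent state-based strategy of deterministic type over $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1.) Take $G$ from Lemma~\ref{lem:matrix}. For vertices $x$ of $K$ and $w$ of $L$, the inequality at $(x,w)$ provides an injection
\[
\varphi_{x,w}\colon\{(e,i)\mid e\colon v\to w\text{ in }L,\ 0\le i<G(x,v)\}\longrightarrow\{(f,j)\mid f\colon x\to x'\text{ in }K,\ 0\le j<G(x',w)\}.
\]
We represent a stack of $L$ ending in $v$ by a stack of $K$ of equal height, ending in some $x$, and a triple $(x,v,i)$ with $i<G(x,v)$ that is kept in the state. The initial triple is $(r_K,r_L,0)$. To push $e\colon v\to w$, compute $(f,j)=\varphi_{x,w}(e,i)$, push $f\colon x\to x'$, and pass to $(x',w,j)$. The new triple and $f$ determine $x$ and $w$, hence also $e$ and $i$. So a pop recovers $e$ and restores the previous representation. Every transition of $\cS$ is thus simulated by one transition with the same change of height, and a pure push does not inspect the stack.

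(2.) This is the usual block coding of stack symbols, cf.\ \cite{GPW93}. Since $\lambda(K)>1$, some vertex $x$ has as many closed paths of a common length as we wish. Use them as code words for $\bot$ and the edges of $L$. The new machine first pushes a path to $x$ and the code word of $\bot$. It then simulates $\cS$, reading and writing code words by $\varepsilon$-transitions.
\end{proof}

\subsubsection*{Parity Games: Sufficiency}

Let $\cG$ be a parity game of type $t$ over $H$. Lemmas~\ref{lem:regular} and~\ref{lem:machine}, with $P'=P$, give a state-based winning strategy of type $t$ over a discipline $L$ with $N_L\le N_H$. By \eqref{eq:growth}, either $\lambda(L)<\lambda$, or $\lambda(L)=\lambda$ and $d(L)\le d$. If $\lambda>1$, it follows that $\pr(L)\le\sq{\lambda}^d\sq{\mu}$ for some $\mu\in[1,\lambda)$. If $\lambda=1$, it follows that $\pr(L)\le\sq{1}^d\sq{0}^j$ for some $j\ge1$. Lemma~\ref{lem:encode} now settles cases 1, 2 and 4 of Theorem~\ref{thm:parity}.

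In case 3, let $\pr(K)\ge\sq{1}^d$ and form $K'$ by putting a new path of $j$ edges before the root of $K$. Then $\pr(K')=\pr(K)\sq{0}^j\ge\pr(L)$, so there is a winning strategy of type $t$ over $K'$. A deterministic or realtime machine can keep the lowest $j$ symbols of its stack in its state. This gives a strategy over $K$.

\subsubsection*{Stair Parity Games: Sufficiency}

The strategy of Lemma~\ref{lem:bounded} stores a claim at every height, which can multiply the radius by a factor depending on the game. We show that much less information is enough.

\begin{lemma}\label{lem:cheap}
Let $H$ be cyclic and $\lambda'>\lambda(H)$. The winner of a stair parity game of type $t$ over $H$ has a state-based winning strategy of type $t$ over a discipline $L$ with $\lambda(L)<\lambda'$.
\end{lemma}

\begin{proof}
Let Player~0 be the winner, and take $\cE$, $P$ and $n$ from Section~\ref{sec:solving}. Choose $b\ge1$ with $\lambda(H)(b+1)^{k/b}<\lambda'$, and divide the heights into \emph{blocks} $\{jb,\dots,jb+b-1\}$. A finite play ending at height $h$ has steps at each height $i\le h$. Let $m_i$ be the least priority of a step whose height is at most $i$ and lies in the block of $i$.

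We annotate $\cE$ as follows. The stack symbols carry $m_0,\dots,m_{h-1}$, and the state carries $m=m_h$ and $h\bmod b$. A move to a state $q$ updates this information.
\begin{itemize}
\item A skip replaces $m$ by $\min(m,\col(q))$.
\item A push stores $m$ with the pushed symbol. The new value is $\col(q)$ if a new block begins, and $\min(m,\col(q))$ otherwise.
\item A pop retrieves a value $m'$, and the new value is $\min(m',\col(q))$.
\end{itemize}
The stored numbers $m_{b-1},m_{2b-1},\dots$ are the \emph{block values}. Forbid the stacks whose sequence of block values is $n$-bad. They form a regular set. Let $\cE'$ be the annotated game in which Player~0 has to avoid this set and satisfy the height parity condition.

Suppose that the heights of an infinite play do not tend to infinity, and let $h$ be the least height that occurs infinitely often. From some point on, the steps are exactly the positions of height $h$. So on such a play the height parity condition and the stair parity condition agree. On all other infinite plays the height parity condition holds.

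Steps occur in order of non-decreasing height. If the block values are $n$-bad, then so are the priorities of the steps. Consequently the strategy of Lemma~\ref{lem:bounded} wins $\cE'$, and by Lemma~\ref{lem:regular} Player~0 has a regular winning strategy in $\cE'$.

This regular strategy also wins the stair parity game. Only plays whose heights tend to infinity remain to be checked. In such a play each block value eventually stays equal to the least priority of a step in its block. Let $p$ be the least priority that occurs on infinitely many steps. Almost all limit values are at least $p$, and infinitely many equal $p$. If $p$ were odd, a forbidden stack would be reached.

Finally, let $P'$ consist of the words of $P$ with all annotations that are non-increasing within each block. This set is regular and prefix-closed, and it contains the reachable stacks. A block has at most $(b+1)^k$ such annotations. Lemma~\ref{lem:machine} therefore gives a discipline $L$ with $N_L(h)\le N_H(h)(b+1)^{k\lceil h/b\rceil}$ for all $h$. By \eqref{eq:growth}, $\lambda(L)<\lambda'$.
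\end{proof}

In case 1 of Theorem~\ref{thm:stair}, apply the lemma with $\lambda'=\lambda(K)$. Then $\pr(L)<\pr(K)$, and Lemma~\ref{lem:encode}(1) applies. In case 2, take any $\lambda'>\lambda(H)$ and use Lemma~\ref{lem:encode}(2).

\subsubsection*{How a Strategy Reads its Stack}

The two games below have the following features in common. The state of the game is determined by the letters played. So we may assume that it is part of the state of a strategy, and that the strategy reads only letters allowed in this state. Moreover there is a \emph{final phase}, closed by a letter $\fin$, in which any letters of Player~1 are prescribed by the state of the game.

During this phase a strategy $\cS$ over $K$ runs by itself: it takes an $\varepsilon$-transition, or reads the letter that it proposes or that is prescribed. We describe these runs by a graph $T$. Its vertices are the pairs $(s,x)$ of a state of $\cS$ belonging to the final phase and a vertex of $K$. For an edge $f\colon x'\to x$ of $K$, start $\cS$ in state $s$ with top symbol $f$. Suppose that the height drops below its initial value before $\fin$ is read, and that this first happens on reaching state $s'$, after reading a word $u$. Then $T$ has an edge from $(s,x)$ to $(s',x')$ with \emph{label} $u$, and this edge \emph{lies over} $f$.

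A final phase that starts with the stack $f_1\cdots f_n$ follows a path of $T$ over $f_n,f_{n-1},\dots$ for as long as such edges exist. It reads the label of this path and then a remainder ending in $\fin$. The remainder is determined by a state and a top symbol. So there is a common bound $c$ on the lengths of labels and remainders. If $\cS$ is realtime, all labels are nonempty.

Consider an occurrence of a word $w$ with $|w|>2c$ in the word read. Its \emph{inner path} is the part of the path of $T$ between the first and the last vertex reached within this occurrence, ends included. Then $w=\alpha u\beta$, where $u$ is the label of the inner path and $|\alpha|,|\beta|\le c$.

\begin{lemma}\label{lem:hard}
Let $T'$ be a subgraph of $T$, let $\nu\ge1$, and let $W$ contain $\Omega(\nu^n)$ words of length $n$ for infinitely many $n$. Suppose that $\cS$ is realtime or $\nu=1$. Then there is $w\in W$ with $|w|>2c$ such that every inner path of $w$ that runs in $T'$ visits a component of $T'$ of radius at least $\nu$.
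\end{lemma}

\begin{proof}
Delete these components from $T'$. The remaining graph $T''$ has radius less than $\nu$. Consider the words $\alpha u\beta$ where $u$ labels a path of $T''$ and $|\alpha|,|\beta|\le c$. If $\nu=1$, then $T''$ is acyclic and there are finitely many of them. Otherwise labels are nonempty, so those of length $n$ come from paths with at most $n$ edges, and their number is $o(\nu^n)$. In both cases $W$ contains arbitrarily long words that are not of this form.
\end{proof}

\begin{lemma}\label{lem:saturated}
Let $X$ be a cyclic strongly connected subgraph of $T$. Then $X$ lies over a single component $D$ of $K$, and $\lambda(X)\le\lambda(D)$. If $\lambda(X)=\lambda(D)$, then a path of $T$ that starts in $X$ uses only edges of $X$ for as long as it lies over edges inside $D$.
\end{lemma}

\begin{proof}
Closed paths of $X$ lie over reversed closed paths of $K$, which gives $D$. Let $y$ be a left Perron vector of $D$, and put $z(s,x)=y(x)$. Each vertex $(s,x)$ has at most one outgoing edge over each edge entering $x$. Hence $A_Xz\le\lambda(D)z$. Equality holds at $(s,x)$ only if $X$ contains an edge from $(s,x)$ over every edge of $D$ entering $x$. Multiplying by a left Perron vector of $X$ gives $\lambda(X)\le\lambda(D)$, with equality only if equality holds at every vertex.
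\end{proof}

\subsubsection*{Parity Games: Necessity}

A \emph{cover} $\hat H$ of $H$ is the reachable part of the product of $H$ with a complete DFA that reads edges of $H$. Projection is a bijection from the stacks of $\hat H$ to those of $H$.

The \emph{recall game} of $\hat H$ is the following visibly game over $H$, in which all priorities are $0$. Its state holds a vertex of $\hat H$, initially the root. Player~1 follows a path of $\hat H$. Each edge is a call and pushes its projection. By an internal letter he may start the final phase, in which only Player~0 moves. Player~0 follows edges of $\hat H$ backwards. Each of them is a return, enabled only if its projection is the top symbol. The return $\fin$ is enabled only at the root with the empty stack, and leads to a sink with a loop.

Player~0 wins this game. To avoid getting stuck he must retrace the path of Player~1, since no other stack of $\hat H$ has the same projection.

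\begin{lemma}\label{lem:chain}
Let $\cS$ be a winning strategy over $K$ in the recall game of $\hat H$. Let a path of $\hat H$ visit distinct cyclic components $C_1,\dots,C_r$ in this order. Suppose that $\cS$ is realtime or that all $C_i$ have radius $1$. Then some stack of $K$ visits components $D_1,\dots,D_r$ in this order, not necessarily distinct, such that the following hold.
\begin{enumerate}
\item $\lambda(D_i)\ge\lambda(C_i)$, and the inequality is strict if $i>1$ and $D_i=D_{i-1}$.
\item If $\cS$ is visibly, $\lambda(D_1)=\lambda(C_1)$, and $C_1$ has distance at least $j\ge1$ from the root, then this stack enters $D_1$ at height at least $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T_i$ be the subgraph of $T$ induced by the vertices whose game state lies in $C_i$. Apply Lemma~\ref{lem:hard} to $T_i$, to $\nu=\lambda(C_i)$ and to the set of reversed paths of $C_i$. This gives a word $w_i$. Let Player~1 push a path that contains the reversals of $w_1,\dots,w_r$ in this order and then start the final phase. We consider the stack of $\cS$ at that moment.

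The final phase reads $w_r,\dots,w_1$ in turn. The inner path of $w_i$ runs in $T_i$, so it visits a component $X_i$ of $T_i$ with $\lambda(X_i)\ge\lambda(C_i)$. Let $D_i$ be the component of $K$ under $X_i$. The stack is read from the top, so it visits $D_1,\dots,D_r$ in this order. By Lemma~\ref{lem:saturated}, $\lambda(D_i)\ge\lambda(X_i)$. If $D_i=D_{i-1}$, the path from $X_i$ to $X_{i-1}$ lies over edges inside $D_i$. It leaves $X_i$, because $T_i$ and $T_{i-1}$ are disjoint. Hence $\lambda(D_i)>\lambda(X_i)$. This proves item 1.

If $\cS$ is visibly, its stack has the same height as that of the game, and the path in $T$ descends to height $0$. Its last vertex in $X_1$ has a height $h\ge j$, because the game state there lies in $C_1$. The next edge leaves $X_1$. Since $\lambda(X_1)=\lambda(D_1)$, it lies over an edge that enters $D_1$ from outside. This is the $h$-th edge of the stack.
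\end{proof}

We now go through the cases of Theorem~\ref{thm:parity}. In each case we choose a cover and show that a winning strategy of type $t$ over $K$ in its recall game forces the stated inequality.

\paragraph*{Case 1.}
Let $1\le\mu<\lambda$. Take a path of $H$ through $d$ components of radius $\lambda$, and a stack $\rho$ that ends at a vertex $v$ in the first of them. For some $\ell\ge1$ there are at least $\mu^\ell+1$ closed paths of length $\ell$ at $v$. Let $u$ be one of them and $Y$ the set of the others. Form $\hat H$ with a DFA that accepts the prefixes of words of $\rho Y^*$ and otherwise enters a sink.

The part of $\hat H$ outside the sink has at least $\mu^{\ell n}$ paths of length $|\rho|+\ell n$ for every $n$. So it has a component of radius at least $\mu$. From there we reach $(v,\text{sink})$ by completing a word of $\rho Y^*$ and appending $u$. From this vertex on, $\hat H$ is a copy of the part of $H$ reachable from $v$. Thus Lemma~\ref{lem:chain} applies with $r=d+1$, $\lambda(C_1)\ge\mu$ and $\lambda(C_i)=\lambda$ for $i\ge2$.

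If $\lambda(K)>\lambda$, there is nothing to prove. Otherwise $\lambda(D_i)=\lambda$ for $i\ge2$, so the $D_i$ are distinct. Since $\lambda(D_1)\ge\mu$, we get $\pr(K)\ge\sq{\lambda}^d\sq{\mu}$.

\paragraph*{Cases 2 and 3.}
Let $j\ge1$, and form $\hat H$ with a DFA that counts the length of its input up to $j$. Some path of $\hat H$ visits $d$ components of radius $1$, all at distance at least $j$ from the root. We may assume $\lambda(K)\le1$. Lemma~\ref{lem:chain} then gives a stack of $K$ through $d$ distinct components of radius $1$, so $\pr(K)\ge\sq{1}^d$. In the visibly case this stack enters $D_1$ at height at least $j$. Before that it visits a further cyclic component or at least $j$ components of radius $0$. Either way $\pr(K)\ge\sq{1}^d\sq{0}^j$.

\paragraph*{Case 4.}
Take $\hat H=H$ and suppose that $\lambda(K)\le1$. By Lemma~\ref{lem:saturated}, $\lambda(T)\le1$, so the number of paths of $T$ is polynomially bounded in their length. After removing cycles with empty label, a path whose label has length at most $n$ has at most $|T|(n+1)$ edges. So only polynomially many words of length at most $n$ are read in complete final phases. But $\cS$ has to retrace exponentially many stacks of $H$, a contradiction.

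This completes the proof of Theorem~\ref{thm:parity}.

\subsubsection*{Stair Parity Games: Necessity}

In case 1 of Theorem~\ref{thm:stair}, let $C$ be a component of $H$ of radius $\lambda(H)$. In case 2, let $C$ be a simple cycle of $H$. Put $\nu=\lambda(C)$. We construct a visibly stair parity game over $H$ that Player~0 wins, and in which every winning strategy of type $t$ over a discipline $K$ has $\lambda(K)>\nu$.

\paragraph*{The marking game.}
The play begins with forced calls that push a shortest stack $\rho$ ending in $C$, say at $v_0$. This stack contains no edge of $C$. All later pushes extend the stack by an edge of $C$ chosen by Player~1. For this purpose the state records the end vertex of the stack, which we suppress in the notation. The edges above $\rho$ are grouped into \emph{cells} of two edges each.

The states $q_0,q_1,q_2,q_3$ have $\col(q_i)=i$. There is a winning sink with a loop of priority $0$ and a losing sink with a loop of priority $1$. All other states have priority $4$. Player~0 owns only the state $\ask$. Each move has its own letter, which names the edge of $C$ that is pushed or popped, if any. After $\rho$ the play is in the state $\hub$, where Player~1 has three options.
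\begin{itemize}
\item He creates a \emph{marked} cell: $\hub\xrightarrow{\text{push}}q_0\xrightarrow{\text{push}}\hub$.
\item He creates a \emph{plain} cell: $\hub\xrightarrow{\text{skip}}q_2\xrightarrow{\text{push}}q'\xrightarrow{\text{push}}\hub$.
\item He asks: $\hub\xrightarrow{\text{skip}}\ask$.
\end{itemize}
The stack does not record whether a cell is marked. If the top symbol in state $\ask$ is not an edge of $C$, the only move is the return $\fin$, which leads to the winning sink. Otherwise the visit to $\ask$ is a \emph{question} about the top cell. Player~0 then plays a return $(e',e,a)$. Here $e'$ must be the top edge, $e$ is an edge of $C$ that he announces as the lower edge of the cell, and $a\in\{\yes,\no\}$ is his \emph{answer}. The next state records $e$ and $a$, and Player~1 has the following options.
\begin{itemize}
\item He \emph{goes on}: he pops the lower edge and moves to $\ask$.
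\item If $a=\no$, he may \emph{object}: he pops the lower edge, moves to $q_3$, and skips to $\hub$.
\item If $a=\yes$, he may \emph{restore} the cell: he pushes a new upper edge, moves to $q_1$, and skips to $\hub$. The cell keeps its identity and remains marked or plain.
\end{itemize}
If the lower edge is popped and differs from $e$, the move leads to the losing sink instead.

\begin{lemma}\label{lem:truth}
Player~0 wins the marking game.
\end{lemma}

\begin{proof}
He announces the correct edges and answers $\yes$ exactly for the marked cells. Consider a play that avoids the winning sink. If a visit to $q_1$ is a step, the restored cell is marked and is never removed, so the visit to $q_0$ at its creation is a step too. Each cell has at most one such visit to $q_1$, since a later question lowers the height. If a visit to $q_3$ is a step, the cell just removed was plain. The visit to $q_2$ at its creation has the same height, with no smaller height in between, so it is a step too. Thus infinitely many steps of priority $1$ entail infinitely many of priority $0$, and likewise for $3$ and $2$.
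\end{proof}

Fix a winning strategy $\cS$ of type $t$ over $K$. It always announces the correct edge. A \emph{history} is a finite play consistent with $\cS$. Let $u$ be a history that ends in $\hub$.
\begin{itemize}
\item We call $u$ \emph{primed} if, in every history that extends $u$ by first creating a marked cell, the first answer about this cell, if there is one, is $\yes$.
\item We call $u$ \emph{clean} if, in every history that extends $u$ by first creating some plain cells in a row, the first answer about each of these cells, if there is one, is $\no$.
\end{itemize}

\begin{lemma}\label{lem:force}
Every history $u$ ending in $\hub$ has a primed extension and a clean extension, in each of which no further question is asked about the cells present after $u$.
\end{lemma}

\begin{proof}
If $u$ is not primed, Player~1 can create a marked cell, obtain $\no$ as the first answer about it, and object. He is then back in $\hub$ with the same cells as after $u$, and none of them has been questioned in between. If he could repeat this forever, the steps after $u$ would have only the priorities $3$ and $4$, with $3$ occurring infinitely often. Since $\cS$ is winning, he reaches a primed history after finitely many rounds.

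If $u$ is not clean, Player~1 can create plain cells, obtain $\yes$ as the first answer about one of them, and restore it. He is then in $\hub$, no cell of $u$ has been questioned, and all new cells that remain are plain. Suppose that he could repeat this forever. The last visit to $q_1$ in each round would be a step. No step after $u$ would have priority $0$, since each marked cell created in a round is removed in that round. So $\cS$ would lose, and therefore he reaches a clean history.
\end{proof}

Assume now that $\lambda(K)\le\nu$. In the final phase, which starts in $\ask$, Player~1 always goes on with the announced edge. For a path $\pi$ of even length in $C$ that starts at $v_0$, let $\bar\pi$ be the word read when the cells along $\pi$ are removed in this way with all answers $\no$. The map $\pi\mapsto\bar\pi$ is injective and preserves length. So there are $\Omega(\nu^n)$ such words of each even length $n$. Let $T'$ arise from $T$ by deleting the edges whose label contains an answer $\yes$. Since $\cS$ is realtime or $\nu=1$, Lemma~\ref{lem:hard} applies and gives a word $\bar\pi$.

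Let $r$ exceed the number of vertices of $K$. Using Lemma~\ref{lem:force}, Player~1 does the following $r$ times.
\begin{enumerate}
\item He extends the history to a primed one and creates a marked cell.
\item He extends the history to a clean one and creates plain cells that lead back to $v_0$ and then along $\pi$.
\end{enumerate}
He can return to $v_0$ with whole cells. Indeed, the current vertex was reached from $v_0$ by a path of even length, so if some path back has odd length, then there is also a closed path of odd length at $v_0$ to append.

Then he starts the final phase. It contains the first question about each marked cell created at the end of item 1 and about each cell of the $r$ copies of $\pi$. So the word read contains $r$ occurrences of $\bar\pi$, with an answer $\yes$ between any two consecutive ones.

The inner path of each occurrence runs in $T'$. Hence it visits a component $X$ of $T'$ with $\lambda(X)\ge\nu\ge\lambda(K)$. Let $D$ be the component of $K$ under $X$. By Lemma~\ref{lem:saturated}, $\lambda(X)=\lambda(D)$, and no $\yes$ is read for as long as the path continues over edges inside $D$. So before the next inner path it passes over an edge that joins two different components of $K$. The stack of $\cS$ therefore contains at least $r-1$ such edges. But a path of $K$ has fewer such edges than $K$ has vertices. This contradiction shows that $\lambda(K)>\nu$ and completes the proof of Theorem~\ref{thm:stair}.

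\begin{remark}\rm
For $H=F_1$ the marking game is a visibly one-counter game that no one-counter strategy wins. The argument for stair conditions in \cite{Fri10} attaches one set of transitions to each stack content, and so presupposes a positional winning strategy. The marking game has none. If a positional strategy answers $\no$ when there are $i$ cells, Player~1 forever creates the $i$-th cell as a marked one, asks and objects. If it always answers $\yes$, he forever creates a plain cell, asks and restores it.
\end{remark}

\section{Conclusion}\label{sec:concl}

For formats given by a machine type and a class of regular stack disciplines, we have determined exactly when games are won by strategies of their own format. There are two reasons for failure. In a parity game the strategy has to evaluate regular properties of the stack, and a realtime or visibly machine may have no room left to do so. In a stair parity game it also has to remember part of the history. This can always be done with an arbitrarily small increase of the radius, and for realtime and visibly strategies some increase is necessary over every cyclic discipline.

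Blindness restricts what a machine may observe and is not a stack discipline, so we add nothing to the result of \cite{Fri10} on blind counters. It would be interesting to extend the criterion to machines that see only part of their top symbol. We have also not tried to minimize the number of states of the strategies. In particular, we do not know how it has to grow as $\lambda(K)$ approaches $\lambda(H)$ in Theorem~\ref{thm:stair}.

\end{document}
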